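# Learning under the Risk of Termination – Horizon-Free Pareto-Optimal Policies for Survival Bandits

Claude

*Autonomous unpublished manuscript*

*Abstract—* In a survival bandit, learning terminates as soon as the accumulated negative rewards exhaust a budget. No policy is best on all instances, so the aim is Pareto optimality. The known Pareto-optimal policy must be told the horizon, and its guarantee is confined to rewards in {−1, 0, 1}. We remove both restrictions. By reflecting the rewards of one arm at a time, we first show that no horizon-free policy can match the known policy exactly. We then perturb the reflection to obtain a horizon-free policy that is exactly Pareto-optimal, even against competitors who know the horizon. Its reward rate falls short of that of the known policy by at most a prescribed ε, uniformly over all instances. A separate construction gives a horizon-free Pareto-optimal policy for arbitrary rewards in [−1, 1].

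*Keywords—anytime policy; Pareto optimality; premature termination; probability of ruin; reflection principle; survival bandit*

## I. INTRODUCTION

A learner with limited resources may be stopped by early losses even when a profitable action is available. Kuang and Leung [1] studied this error for a single stream of rewards. They represented an episode as a random walk and evaluated the terminating paths by exchanging positive and negative rewards, as in the reflection principle [4]. In their setting the learner has no choice of action.

Perotto et al. [2] posed the multi-armed version as an open problem. The closest work to ours is that of Riou, Honda and Sugiyama [3]. They showed that sublinear regret on all instances is impossible, and adopted Pareto optimality as the goal. For rewards in {−1, 0, 1}, they proved by a change of measure that dividing the budget among the arms gives an unimprovable probability of ruin. They then obtained a Pareto-optimal policy by a doubling scheme. That scheme is exactly optimal when tuned to the horizon, and its guarantee is otherwise only approximate. For general bounded rewards, they describe the obstacles to such a guarantee [3, Sec. 8]. To our knowledge, it has remained open in both models whether a Pareto-optimal policy can do without the horizon.

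We answer this affirmatively in both models (Theorems 3 and 4). The difficulty is that finding the best arm requires unending exploration, while exact optimality tolerates no avoidable risk. We reflect the rewards of one arm at a time, a change of measure that resembles the path reflection in [1], and perturb it so that an optimal policy would have to revisit every neglected arm before being ruined. Those visits can then be brought forward at no cost.

Several ingredients are classical. Priors with exactly one good arm come from Feldman [5] and Rodman [6], interchange arguments are standard in bandit theory [7], and sparse forced exploration goes back to Robbins [8]. Section II-D is in the spirit of stepwise Bayes arguments [9].

## II. TERMINATION PROBABILITY AND HORIZON-FREE OPTIMALITY

### A. The Model and the Limitation of Fixed Accounts

There are $K\ge2$ arms and an integer initial budget $B\ge1$. An instance $F=(F_1,\dots,F_K)$ gives each arm an independent sequence of i.i.d. rewards with mean $\mu_k$, revealed one at a time as the arm is pulled. Every arm has a positive probability of a negative reward. Rewards lie in $\{-1,0,1\}$ in the *ternary model* and in $[-1,1]$ in the *general model*. Policies may be randomized.

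Let $x_t$ be $B$ plus the first $t$ rewards. Ruin occurs at $\tau=\inf\{t:x_t\le0\}$. Write

$$r_F(\sigma)=P_F(\tau<\infty),\qquad R_T(\sigma)=E_F[x_{T\wedge\tau}-B],\qquad \mu^*=\max(0,\mu_1,\dots,\mu_K).$$

A single policy $\pi$, used for all horizons, is *Pareto-optimal* if the following holds for every sequence of policies $(\sigma_T)$:

$$\liminf_{T}\frac{R_T(\sigma_T)-R_T(\pi)}{T}\ge0\ \text{ for all }F\quad\Longrightarrow\quad\lim_{T}\frac{R_T(\sigma_T)-R_T(\pi)}{T}=0\ \text{ for all }F.$$

For competitors that do not depend on $T$, our proofs also give this implication with $\limsup$ on both sides.

We call $\pi$ *admissible* if $r_F(\sigma)\le r_F(\pi)$ for all $F$ implies equality for all $F$. We call it *consistent* if $R_T(\pi)/T\to\mu^*(1-r_F(\pi))$ for all $F$. This limit is automatic when $\mu^*=0$.

Each pull has conditional mean at most $\mu^*$, so for all $n$,

$$R_T(\sigma)\le\mu^*\big(n+T\,P_F(\tau>n)\big).\tag{1}$$

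On a countable reward alphabet, every sequence of policies has a subsequence whose action probabilities converge at every history. Let $\sigma$ be the limit, and let $F$ be finitely supported on the alphabet. Then (1) gives, along that subsequence,

$$\limsup R_T(\sigma_T)/T\le\mu^*(1-r_F(\sigma)).\tag{2}$$

Until Section II-D we use the ternary model. Fix integers $B_k\ge0$ with sum $B$. Let $s_k$ and $f_k$ count the successes ($+1$) and failures ($-1$) of arm $k$. Its *account* is $a_k=B_k+s_k-f_k$, and the budget is $x=\sum_k a_k$.

**Rule I** [3]: *Pull only arms whose accounts are positive.*

Under this rule, ruin occurs exactly when the reward walk of every arm $k$ reaches $-B_k$. By the gambler's ruin formula, this has probability

$$p_F=\prod_k\rho_k^{B_k},\qquad \rho_k=\min\{1,F_k(-1)/F_k(1)\}.$$

With an even division of the budget, the horizon-dependent policy of [3] attains the rate $\mu^*(1-p_F)$.

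An instance without zero rewards is called *binary*, and is described by its success probabilities $\theta\in[0,1)^K$. Let $Q$ be the binary instance with every $\theta_k=1/3$. Under $Q$, ruin is certain for every policy.

**Theorem 1.** No single policy $\sigma$ satisfies $\limsup R_T(\sigma)/T\ge\mu^*(1-p_F)$ for all ternary $F$.

**Proof.** Suppose that $\sigma$ does. By (2), $r_F(\sigma)\le p_F$ whenever $\mu^*>0$.

Let $Q^k$ be obtained from $Q$ by reflecting the rewards of arm $k$, so that $\theta_k=2/3$. This multiplies the probability of a history by $2^{s_k-f_k}$, and $p_{Q^k}=2^{-B_k}$. Therefore

$$E_Q\sum_k2^{a_k(\tau)}=\sum_k2^{B_k}r_{Q^k}(\sigma)\le K.\tag{3}$$

The terminal accounts sum to zero. By the arithmetic–geometric mean inequality, (3) forces all of them to vanish almost surely. Hence $\sigma$ obeys Rule I on binary instances, since a violation followed only by failures would leave a negative terminal account.

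Choose $i\ne j$ with $B_j\ge1$. Set $\theta_i=3/4$, $\theta_j=2/3$ and all other parameters to $1/3$. Under Rule I, $\limsup x_{T\wedge\tau}/T$ is at most the largest mean among the arms $k$ whose walks never reach $-B_k$, and is zero if there are none. With positive probability $j$ is the only such arm. The reverse Fatou lemma gives $\limsup R_T(\sigma)/T<\mu^*(1-p_F)$, a contradiction. ∎

### B. Perturbing the Reflection

This subsection concerns binary instances. A deterministic policy is then a map from finite words of signs to arms, and a randomized policy is a mixture of these.

Fix $0<\delta\le1/4$. Let $Q^{k,z}$ have $\theta_k=(2+z)/3$ and all other parameters $1/3$. A *state* $h$ is the vector of all counts $(s_k,f_k)$, and it is *live* if $x\ge1$. Define the *weight* of arm $k$ by

$$w_k=2^{a_k}\varphi(s_k,f_k),\qquad\varphi(s,f)=\frac1\delta\int_0^\delta(1+z/2)^s(1-z)^f\,dz.$$

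The likelihood ratio of $Q^{k,z}$ to $Q$ is $2^{s_k-f_k}(1+z/2)^{s_k}(1-z)^{f_k}$. Thus the identity in (3) becomes

$$J(\sigma):=\sum_k\frac{2^{B_k}}\delta\int_0^\delta r_{Q^{k,z}}(\sigma)\,dz=E_Q\sum_kw_k(h_\tau).\tag{4}$$

A success multiplies a weight by a factor in $[2,2+\delta]$. A failure multiplies it by a factor in $[(1-\delta)/2,1/2]\subset[1/3,1/2]$. One success and one failure together do not increase it, because $(1+z/2)(1-z)\le1$.

The *rungs* of an arm are the weights it would have after $0,1,2,\dots$ further failures. The *level* $y(h)$ of a live state is the $x$-th largest of the rungs of all arms, counted with multiplicity. Some arm owns at least $x/K$ of the top $x$ rungs, and the heaviest arm has $x$ rungs of size at least $3^{1-x}\max_kw_k$. Hence

$$2^{x/K-1}y\le\max_kw_k\le3^{x-1}y.\tag{5}$$

For $c>0$, let $D_c$ be $x$ minus the number of rungs exceeding $c$. At a live state, $y\le c$ if and only if $D_c\ge1$. A success adds at most one rung above $c$, so it does not decrease $D_c$. A failure of arm $k$ leaves $D_c$ unchanged if $w_k>c$, and lowers it by one otherwise. We obtain the following facts.

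**(L)** A success never raises the level. A non-fatal failure never lowers it. If $w_k>y$, then $x\ge2$ and a failure of arm $k$ leaves the level unchanged.

Call arm $k$ *eligible* if $w_k>\frac34y$. A heaviest arm is always eligible.

**Rule II**: *Pull only eligible arms.*

Put $\Gamma=3^K$.

**Lemma 1.** Let $g$ be reached from a live state $h$ by eligible pulls. If $g$ is live, then $y(g)\le\Gamma y(h)$. If $g$ is ruined, then all its weights are at most $\Gamma y(h)$.

**Proof.** Let $c=y(h)$, so that $D_c(h)\ge1$. Consider the last state on the path with $D_c\ge1$. All later live states have level above $c$. From that state onwards, each decrease of $D_c$ is a failure of an arm of weight at most $c$. This arm is left with weight at most $c/2$, and is ineligible for the rest of the path. There are thus at most $K$ decreases, and $g$ has at most $x(g)+K-1$ rungs above $c$.

If $g$ is live and $y(g)>\Gamma c$, then a rung equal to $y(g)$ is followed on its arm by $K$ rungs in $(c,y(g))$. This gives $x(g)+K$ rungs above $c$, which is impossible. If $g$ is ruined, then $x(g)=0$, and a weight above $\Gamma c$ would alone give $K+1$ such rungs. ∎

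Call arm $k$ *free* if $w_k>\Gamma y$.

**Lemma 2.** Let $k$ be free at $h$, and let $\sigma$ be a deterministic policy from $h$ that obeys Rule II. There is a deterministic policy obeying Rule II that pulls $k$ first and has the same outcome as $\sigma$: for every realization of the reward sequences, either both survive or both are ruined in the same state.

**Proof.** Pull $k$ and store its reward. Then follow $\sigma$, handing it the stored reward when it first asks for $k$. From that moment the two policies coincide.

Let $g$ be any state reached by $\sigma$ without pulling $k$. By Lemma 1, $g$ is live and $w_k>y(g)$. By (L), adding the stored reward to $g$ gives a live state of level at most $y(g)$. So neither policy is ruined before the handover, and every other arm that is eligible at $g$ is still eligible in the actual state. ∎

The next theorem holds on every history, however unlikely. This is what permits exact optimality later.

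**Theorem 2.** There is $\delta_0(K)>0$ such that, for $\delta\le\delta_0$, every deterministic minimizer of $J$ obeys Rule II.

**Proof.** Let $V(h)$ be the infimum of $E_Q\sum_kw_k(h_\tau)$ over policies from $h$ that obey Rule II. At ruined states $V=\sum_kw_k$, and at live states $V\le K\Gamma y$ by Lemma 1.

Write $h+i^\pm$ for the state after a success or a failure of arm $i$. Set

$$E_iV(h)=\tfrac13V(h+i^+)+\tfrac23V(h+i^-),\qquad\Delta_i=E_iV-V.$$

Then $\Delta_i\ge0$ when $i$ is eligible. By Lemma 2, $\Delta_i=0$ when $i$ is free. We show that $\Delta_i>0$ when $i$ is ineligible. Let $b=2K^2+K$.

*Step 1: budgets $x\le b$.* Define

$$W(h)=\min\Big\{\sum_kw_k2^{-j_k}:\ j_k\in\mathbb Z_{\ge0},\ \sum_kj_k=x\Big\}=\sum_kw_k-\frac12\sum_{l\le x}u_l,$$

where $u_1\ge u_2\ge\cdots$ lists the numbers $w_k2^{-j}$, $j\ge0$. Note that $u_x\ge y$.

If a success of arm $i$ exactly doubled $w_i$, it would change $W$ by $-(u_{x+1}/2-w_i)^+$. If a failure exactly halved $w_i$, it would change $W$ by $\frac12(u_x-w_i)^+$. The mean change would be

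$$d_i=\tfrac13\big[(u_x-w_i)^+-(u_{x+1}/2-w_i)^+\big]\ge\tfrac13\min\{(u_x-w_i)^+,\,u_x/2\}.$$

Thus $d_i\ge0$ always, $d_i=0$ for a heaviest arm, and $d_i\ge y/12$ for an ineligible arm. Since $W$ is nondecreasing and homogeneous in the weights, the true factors give

$$(1-\delta)(W+d_i)\le E_iW\le(1+\delta)(W+d_i).\tag{6}$$

Let $g$ be reached from $h$ by eligible pulls. Continue from $g$ by failures of a heaviest arm until ruin. Lemma 1 bounds the terminal weights, and so

$$W(g)\le K\Gamma y(h)(1-\delta)^{-x(g)}\le K\Gamma y(h)(4/3)^{x(g)}.$$

Also $E_Q[(4/3)^{x_t};\tau>t]\le(17/18)^t(4/3)^{x(h)}$. Sum the lower bound in (6) along any policy obeying Rule II, and the upper bound along the heaviest-arm policy. At every live state this yields

$$|V(h)-W(h)|\le18\,\delta K\Gamma(4/3)^{x(h)}y(h).$$

At ruined states $V=W$. When $x(h)\le b$, (5) shows that $W(h)$ and the levels of the live states $h+i^\pm$ are at most $y(h)$ times a constant depending only on $K$. For ineligible $i$, (6) therefore gives $\Delta_i(h)\ge(1/16-C_K\delta)\,y(h)$. We choose $\delta_0\le1/4$ to make this positive.

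*Step 2: budgets $x>b$.* Let $i$ be ineligible and let $k$ be a heaviest arm. By (5), $k$ remains heaviest at both states $h+i^\pm$. It is free there, because $2^{b/K-1}=4^K>\Gamma$. Since the order of two pulls does not affect the state,

$$E_iV(h)=E_iE_kV(h)=E_kE_iV(h)=E_kV(h)+E_k\Delta_i(h).$$

As $k$ is eligible at $h$, we get $\Delta_i(h)\ge E_k\Delta_i(h)$.

Pull heaviest arms until the budget equals $b$ or $i$ becomes eligible. This takes a finite time $Q$-almost surely, and throughout it $\Delta_i\ge-V\ge-K\Gamma y(h)$. By Fatou's lemma, $\Delta_i(h)$ is at least the expectation of $\Delta_i$ at the stopping state, where it is nonnegative. On the path consisting only of failures, $i$ stays ineligible by (L), so the stopped value is positive by Step 1. Hence $\Delta_i(h)>0$.

*Step 3: arbitrary policies.* For any policy, with $i_u$ denoting the arm chosen at $h_u$,

$$E_QV(h_{t\wedge\tau})=V(h_0)+E_Q\sum_{u<t\wedge\tau}\Delta_{i_u}(h_u).$$

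By (5), $E_Q[V(h_t);\tau>t]\le K\Gamma\,E_Q[2^{1-x_t/K}\sum_kw_k;\tau>t]$. The change of measure in (4) turns the last expectation into an integral of $E_{Q^{k,z}}[2^{1-x_t/K};\tau>t]$ against a finite measure. Under $Q^{k,z}$ each pull fails with probability at least $1/4$, so almost surely either ruin occurs or $x_t\to\infty$. The integral therefore tends to zero, and

$$J(\sigma)=V(h_0)+E_Q\sum_{u<\tau}\Delta_{i_u}(h_u).$$

Now $\inf J\le V(h_0)$, and every finite word has positive $Q$-probability. A minimizer therefore never makes a pull with $\Delta_i>0$. ∎

We next bound the probability of ruin under Rule II. Let $S_k(N)$ be the sum of the first $N$ rewards of arm $k$, and let $N_k=s_k+f_k$. Since $\varphi(s,f)\ge\frac1\delta\int_0^\delta(1-z)^fdz\ge1/(f+1)$,

$$w_k\ge2^{S_k(N_k)}/(N_k+1).\tag{7}$$

**Lemma 3.** There is $C=C(K,\delta)$ such that every policy obeying Rule II from the initial state has the following properties.

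(a) At ruin, every weight is at most $\min\{2\Gamma,\,C\tau^{-1/K}\}$.

(b) At a live state at time $t\ge1$, the level is at most $3Ct^{-1/K}$.

(c) The function $\theta\mapsto r_\theta$ is continuous on $\{\max_k\theta_k>1/2\}$.

**Proof.** (a) Initially at most $B-1$ rungs exceed $2$, so $y(h_0)\le2$. Lemma 1 gives the bound $2\Gamma$.

If arm $j$ was last pulled at state $g$, its terminal weight is at least $y(g)/4$. If it was never pulled, the same holds with $g=h_0$. By Lemma 1, all terminal weights are therefore within a factor $4\Gamma$ of each other.

By (7), at ruin

$$S_k(N_k)\le\log_2\big(2\Gamma(N_k+1)\big).\tag{8}$$

Hence $s_k/2-f_k=(3S_k(N_k)-N_k)/4\le C'-N_k/8$ for some $C'=C'(K)\ge0$. It follows that $\varphi(s_k,f_k)\le e^{C'}\min\{1,8/(\delta N_k)\}$. The accounts sum to zero and some $N_k\ge\tau/K$, so $\prod_kw_k\le8Ke^{KC'}/(\delta\tau)$. As the weights are comparable, (a) follows.

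(b) Continue by failures of a heaviest arm until ruin. The level does not fall, and the last arm pulled ends with weight at least $y/3$. Apply (a).

(c) By (a) and (7), ruin after time $n$ implies $\inf_N2^{S_k(N)}/(N+1)\le Cn^{-1/K}$ for every $k$. If $\theta_k=1/2+u$ with $u>0$, this infimum is almost surely positive. By monotone coupling, $P_\theta(n<\tau<\infty)\to0$ uniformly on $\{\max_k\theta_k\ge1/2+u\}$. There $r_\theta$ is a uniform limit of the polynomials $P_\theta(\tau\le n)$. ∎

**Lemma 4.** Given $\varepsilon>0$, for all sufficiently small $\delta$, every policy obeying Rule II has $r_\theta\le p_\theta+\varepsilon$ for all $\theta$.

**Proof.** Let $n=KM$, with $M$ to be chosen, and suppose that $\delta(B+n)\le1/3$. We claim that the first $n$ pulls obey Rule I. Inductively all accounts are nonnegative. Arm $k$ then has $a_k$ rungs of size at least $2(1-\delta)^{B+n}\ge4/3$, so $y\ge4/3$. An arm with an empty account has $f_k\ge s_k$, so its weight is at most $1$ and it is ineligible. This proves the claim, and hence $P_\theta(\tau\le n)\le p_\theta$.

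If $n<\tau<\infty$, some arm $k$ received at least $M$ of the first $n$ pulls. Its walk satisfies both

$$\min_{N\le M}S_k(N)\ge-B\qquad\text{and}\qquad S_k(N)\le\log_2(2\Gamma(N+1))\ \text{ for some }N\ge M,$$

the latter by (8). If $\mu_k\ge M^{-1/4}$ and $M$ is large, Hoeffding's inequality bounds the probability of the second event by $\sum_{N\ge M}e^{-N/(8\sqrt M)}$, which tends to zero.

If $\mu_k<M^{-1/4}$, the first event is no more likely than with mean $M^{-1/4}$. For each fixed $L$, the upper limit of that probability as $M\to\infty$ is at most the probability that a fair walk stays at or above $-B$ for $L$ steps. This tends to zero as $L\to\infty$.

Both bounds are independent of $\theta$ and $\delta$. Choose $M$ to make them at most $\varepsilon/K$, and then choose $\delta$. ∎

### C. Removing the Horizon

Fix $\delta$ small enough for Theorem 2 and Lemma 4. Deterministic binary policies form a compact space in the product topology. On it, $J$ and $J'(\sigma)=\int_{[0,1)^K}r_\theta(\sigma)\,d\theta$ are lower semicontinuous, being increasing limits of continuous functions. We may thus choose $\pi_0$ to minimize $J'$ among the minimizers of $J$.

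**Corollary 1.** The policy $\pi_0$ is admissible on binary instances.

**Proof.** Suppose that $r_\theta(\sigma)\le r_\theta(\pi_0)$ for all $\theta$. Then $J(\sigma)\le J(\pi_0)$, so $\sigma$ is a mixture of deterministic minimizers of $J$. Hence $\sigma$ obeys Rule II and $J'(\sigma)\ge J'(\pi_0)$. The two ruin functions therefore agree almost everywhere, and by Lemma 3(c) they agree whenever $\max_k\theta_k>1/2$. For all other $\theta$ the stopped budget is a nonnegative supermartingale. It converges, so both functions equal $1$. ∎

We return to ternary rewards. A *move* on an arm consists of pulling it until a nonzero reward appears. The signs of the moves form a binary instance with $\theta_k=F_k(1)/(F_k(1)+F_k(-1))$, and they are independent of the durations of the moves.

**Rule III**: *Keep a plan, which is a binary policy initially equal to $\pi_0$. Before move $t$, name a candidate. If $t$ is a perfect square, this is an arm with the fewest moves. Otherwise it is an arm with the highest average reward per pull. If the candidate is free, bring it to the front of the plan as in Lemma 2. Then make the move that the plan prescribes.*

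Ties are broken by index, and an empty average counts as zero. The rule makes no reference to a horizon.

**Theorem 3.** In the ternary model, the policy $\pi$ of Rule III is admissible, consistent and Pareto-optimal. For every instance,

$$r_F(\pi)\le p_F+\varepsilon,\qquad\lim_T R_T(\pi)/T\ge\mu^*(1-p_F-\varepsilon).$$

**Proof.** *Ruin.* Condition on the durations of all potential moves of all arms, so that $\pi$ becomes a deterministic binary policy. Let $\pi_t$ be the plan with all revisions before moves $1,\dots,t$ carried out. By Lemma 2 and induction, $\pi_t$ obeys Rule II and has the same ruin function as $\pi_0$.

Since $\pi$ agrees with $\pi_t$ for $t$ moves, it obeys Rule II and its ruin function is at most that of $\pi_0$. By Corollary 1 they are equal. Thus $r_F(\pi)=r_\theta(\pi_0)$, and Lemma 4 gives the bound on $r_F(\pi)$.

*Admissibility.* Suppose that $r_F(\sigma)\le r_F(\pi)$ for all $F$. Fix the probabilities $F_k(0)<1$, and regard the positions of the zeros in each arm's sequence as auxiliary randomness. The arms that deliver the successive nonzero rewards of $\sigma$ then define a randomized binary policy, which does not depend on $\theta$. Corollary 1 gives equality of the ruin probabilities for all $\theta$.

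*Consistency.* Assume $\mu^*>0$ and work on the event of survival. By Lemma 3(b) the level tends to zero. If some arms received only finitely many moves, they would all eventually be free. One of them would be the candidate at every late square time, which is a contradiction.

All empirical averages therefore converge to the true means. By (7), the weight of each arm with positive mean tends to infinity, so it is eventually always free. Every late move at a non-square time thus goes to an arm of mean $\mu^*$. By the strong law for the durations, the other arms receive $O(\sqrt T)$ of the first $T$ pulls. Hence $x_T/T\to\mu^*$ on survival, and bounded convergence gives consistency.

*Pareto optimality.* Let $(\sigma_T)$ satisfy the hypothesis in the definition, and fix $F^0$. Take a subsequence that attains $\limsup R_T(\sigma_T)/T$ at $F^0$ and converges to a policy $\sigma$. By (2) and consistency, $r_F(\sigma)\le r_F(\pi)$ whenever $\mu^*>0$. When $\mu^*=0$, both equal $1$. Admissibility gives $r_{F^0}(\sigma)=r_{F^0}(\pi)$. By (2) again, the competitor's upper rate at $F^0$ is at most the rate of $\pi$. ∎

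### D. General Bounded Rewards

With general rewards the budget can overshoot zero, and the preceding calculations do not apply. We use instead the richness of the class of instances.

An *order-blind rule* $g$ is a Borel map from finite multisets of (arm, reward) pairs to arms. Let $Z$ be the countable set of numbers $z_j^\pm=\pm\frac12-e^{-j}$, $j\ge1$.

**Rule IV**: *For each $j$, hide all observations equal to $z_j^+$ or $z_j^-$ until these two values have occurred at least $j$ times in total. Apply $g$ to the visible observations.*

Call this policy $\hat g$. It coincides with $g$ on every instance that gives no mass to $Z$.

**Theorem 4.** In the general model, $\hat g$ is admissible for every order-blind rule $g$, and it is Pareto-optimal whenever it is consistent. It is consistent for the following rule: given $n$ observations, choose an arm with the fewest observations if it has at most $\sqrt n$ of them, and otherwise choose an arm with the highest average.

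**Proof.** We first establish a claim.

*Claim.* Let $A\subset[-1,1]$ be finite and nonempty. Suppose that $r_F(\sigma)\le r_F(\hat g)$ for all instances finitely supported in $A\cup Z$ whose means are all positive. Then $\sigma$ chooses the same arm as $\hat g$, with probability one, at every unruined history of $\hat g$ with rewards in $A$.

Adjoin to $A$ two new symbols $\oplus,\ominus$ with numerical values $\pm\frac12$. For large $j$, obtain a policy on this alphabet by presenting the symbols to $\sigma$ as $z_j^\pm$. (Policies are extended arbitrarily after ruin.) Along a subsequence these policies converge to some $\sigma_\infty$. The same operation on $\hat g$ converges to the policy $g_\infty$ that deletes all symbols and applies $\hat g$ to what remains.

Because $z_j^\pm$ approaches $\pm\frac12$ from below, any fixed word has the same ruin time for all large $j$ as in the limit. When all means are positive, late ruin is exponentially unlikely, uniformly over policies and large $j$. Hence

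$$r_G(\sigma_\infty)\le r_G(g_\infty)\tag{9}$$

for every instance $G$ on the enlarged alphabet with all means positive and all $G_k(\ominus)>0$.

Suppose that there are unruined histories $h$ at which $\sigma_\infty$ can make its first departure from $g_\infty$. To each such $h$ attach the vector $v(h)$ that counts the pairs $(k,a)$ with $a\in A$. Choose positive, rationally independent numbers $\kappa_{k,a}$. Among these vectors, $\kappa\cdot v$ has a unique minimizer $v^*$. At all histories with count vector $v^*$, the policy $g_\infty$ chooses the same arm $k^*$.

For small $\eta\ge0$, let $G^\eta_k(a)=\eta^{\kappa_{k,a}}$ for $a\in A$. Divide the remaining mass between $\oplus$ and $\ominus$ in the ratio $3:1$ for arm $k^*$, and $2:1$ for every other arm. Decomposing at the first departure gives

$$r_{G^\eta}(\sigma_\infty)-r_{G^\eta}(g_\infty)=\sum_{h,i}P_\eta(h)\,\alpha(h,i)\,[U_\eta(h,i)-U_\eta(h)].\tag{10}$$

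Here $P_\eta(h)$ is the probability of $h$ under $g_\infty$. The factor $\alpha(h,i)$ is the probability, given the rewards in $h$, that $\sigma_\infty$ first departs at $h$ by choosing $i$. It does not depend on $\eta$. The quantities $U_\eta(h,i)$ and $U_\eta(h)$ are the subsequent ruin probabilities of the two policies.

Choose $\gamma>0$ and $q<1$ such that $Ee^{-\gamma X}\le q$ for the reward $X$ of every arm and all small $\eta$. Both ruin probabilities are at most $e^{-\gamma x(h)}$, and both are continuous at $\eta=0$ by the uniform bound on late ruin. Moreover,

$$\sum_{h:\,v(h)=v}P_\eta(h)e^{-\gamma x(h)}\le C_1^{|v|+1}\eta^{\kappa\cdot v}$$

for a constant $C_1$. Indeed, the $|v|$ counted pairs have at most $(K|A|)^{|v|}$ orders, each pair contributes at most $e^\gamma\eta^{\kappa_{k,a}}$, and each of the $|v|+1$ runs of symbols contributes at most $1/(1-q)$.

Divide (10) by $\eta^{\kappa\cdot v^*}$ and let $\eta\to0$. By dominated convergence only the histories with count vector $v^*$ remain, and for each of them $P_\eta(h)/\eta^{\kappa\cdot v^*}$ has a positive limit.

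Under $G^0$, a pull of $k^*$ preserves the expectation of $3^{-\lceil2x\rceil}$, and any other pull multiplies it by $11/9$. This quantity equals $1$ at ruin and tends to $0$ on survival. After $h$, the policy $g_\infty$ pulls $k^*$ forever. Hence

$$U_0(h)=3^{-\lceil2x(h)\rceil},\qquad U_0(h,i)\ge\tfrac{11}9U_0(h)\quad(i\ne k^*).$$

Thus (10) is positive for small $\eta>0$, contradicting (9). So $\sigma_\infty$ never departs from $g_\infty$. On histories without symbols these policies are $\sigma$ and $\hat g$, which proves the claim.

Every history contains only finitely many reward values, so the claim gives admissibility.

Now let $\hat g$ be consistent, and let $(\sigma_T)$ satisfy the hypothesis in the definition of Pareto optimality. By (2), each subsequential limit on a countable alphabet $A\cup Z$ satisfies the hypothesis of the claim. At every unruined history of $\hat g$, the probability that $\sigma_T$ chooses the same arm therefore tends to one. By dominated convergence, for every $F$ and $n$, the probability $P_F(\tau>n)$ under $\sigma_T$ tends to its value under $\hat g$. Inequality (1) gives $\limsup R_T(\sigma_T)/T\le\mu^*(1-r_F(\hat g))$, as required.

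It remains to treat the stated rule, which we run without stopping at ruin. If arm $k$ is pulled infinitely often, its hidden observations have limiting frequency zero. This is because those with index $j\le L$ are bounded in number, while those with $j>L$ have upper frequency at most $F_k(\{z_j^\pm:j>L\})$, which vanishes as $L\to\infty$.

In particular, the number of visible observations tends to infinity. If some arm were pulled only finitely often, the rule would eventually choose only arms with boundedly many visible observations, which is impossible. All visible averages therefore converge to the true means. A suboptimal arm is eventually pulled only when it has at most $\sqrt T$ visible observations, so it receives $O(\sqrt T)$ of the first $T$ pulls. Consistency follows by bounded convergence. ∎

## III. WORKED EXAMPLES AND RESULTS INTERPRETATION

Table I evaluates the formulas for $K=2$ and $B_1=B_2=1$. Each arm is listed by its probabilities of $(-1,0,+1)$. The Rule I ceiling is the upper bound in the proof of Theorem 1. The entries are calculated rather than simulated.

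TABLE I. TERMINATION PROBABILITIES AND REWARD RATES

| Scenario | One good arm | Two good arms | Risky arm and safe arm |
|---|---|---|---|
| Arm 1 | (1/3, 0, 2/3) | (1/4, 0, 3/4) | (0.4, 0, 0.6) |
| Arm 2 | (2/3, 0, 1/3) | (1/3, 0, 2/3) | (0.01, 0.9, 0.09) |
| $p_F$ | 0.5000 | 0.1667 | 0.0741 |
| Rate ceiling under Rule I | 0.1667 | 0.3889 | 0.1141 |
| Rate guaranteed by Rule III as $\varepsilon\to0$ | 0.1667 | 0.4167 | 0.1852 |

In the last scenario, Rule I abandons the most profitable arm with probability $2/3$ if it keeps pulling it. Rule III, whenever it survives, eventually returns to that arm.

Theorems 1 and 3 together determine what knowledge of the horizon is worth at these points of the Pareto frontier. The rate $\mu^*(1-p_F)$ cannot be attained without it. It can, however, be approached uniformly by horizon-free policies that are themselves exactly Pareto-optimal.

Two limitations should be noted. First, $\pi_0$ is specified by an exact minimization, for which we give no algorithm. Starting Rule III from the explicit heaviest-arm plan retains consistency and both bounds of Theorem 3, by the same proof, but we do not claim exact optimality for it.

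Second, Theorem 4 carries no numerical bound on ruin. It also shows that Pareto optimality is a weak requirement when all distributions on $[-1,1]$ are allowed, since any order-blind rule becomes admissible after a change involving only countably many reward values.

## IV. CONCLUSIONS AND FUTURE WORK

Horizon-free Pareto-optimal policies exist for survival bandits with any number of arms, both for rewards in $\{-1,0,1\}$ and for rewards in $[-1,1]$. In the ternary model, reflecting one arm at a time converts probabilities of ruin into a cost on the terminal accounts. The exact reflection forces fixed accounts and so prevents continued learning. A small perturbation of it leads to optimal policies under which unending exploration adds no risk.

It would be useful to compute the plan $\pi_0$ efficiently, and to bound how quickly the reward rate converges. For general rewards, Theorem 4 suggests studying a more demanding criterion, such as Pareto optimality within the class of distributions that have densities.
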